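\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Asym}{\mathrm{Asym}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Approximation of relation functions with tied encoders:\\ sharp rates and a curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive-definite relation function can be modeled as the inner product of a neural network with itself, or as the inner product of two different networks. This work determines the cost of the first choice for shallow networks and relations of bounded Barron norm. Two networks with $N$ neurons achieve error $N^{-1/2}$ in every $L^p$ norm, up to a logarithm when $p=\infty$. It is shown that the best dimension-free rate for one shared network is $N^{-1/p}$, for $2\le p<\infty$, and that no such rate exists in the uniform norm. In particular, there is a positive-definite relation on $[-1,1]^d$, of Barron norm at most one, that two ReLU networks approximate uniformly within $\epsilon$ using $\tilde O(d\epsilon^{-2})$ neurons, while a shared network needs $\epsilon^{-(d-1)+o(1)}$ neurons. The lower bound allows arbitrary activations, weights and output dimension. The exact exponent is obtained, in every dimension $d\ge2$ and for every order of smoothness $s\ge1$, for sums of ridge functions and for cosine networks. The proof uses brambles from structural graph theory to build positive semidefinite matrix functions whose entries have few frequencies, but whose square roots all have many.
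\end{abstract}

\section{Introduction}

We ask how many neurons it costs to require that the two encoders in an inner product model be the same. A relation function $r:\X\times\X\to\R$ may be modeled symmetrically as $\ip{\phi(x)}{\phi(y)}$, as in a Siamese network, or asymmetrically as $\ip{\phi(x)}{\psi(y)}$, as in the queries and keys of attention. When $r$ is a positive-definite kernel, both models are universal. The symmetric one is the usual choice, because it is positive definite for all values of its parameters.

\citet{AL} bound the number of neurons that suffice in each model. In the symmetric case they truncate the Mercer expansion of $r$ after $d_r$ terms and approximate each eigenfunction by a shallow network. Their uniform bound has an exponent proportional to the input dimension. To remove this dependence they pass to the $L^2$ norm and assume that the eigenfunctions have bounded norm in the sense of \citet{Barron}, which gives a bound of order $d_r^3/\epsilon^2$. Universality of the symmetric model was also proved by \citet{OHS}, and \citet{OKS} obtained dimension-dependent rates under smoothness assumptions on the eigenfunctions.

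The natural strengthening of these results is a Barron theorem for symmetric relations: a dimension-free uniform bound under a Barron condition on $r$ itself. For translation-invariant kernels, such a bound is given by the random features of \citet{RR}. Fourier features for other kernels have been developed by \citet{Ton}, \citet{SHK} and \citet{JKS}; see also \citet{GED}. The difficulty is that sampling the Fourier transform of $r$ gives different features on the two sides, so positivity is lost.

We show that this strengthening is true in $L^2$ and false in the uniform norm, and we find the rates in between. To our knowledge, no earlier lower bound separates the neuron counts of the two models on positive-definite relations. Arguments based on rank, or on counting parameters as in \citet{Maiorov}, apply equally to two encoders and so cannot separate them. Our argument instead concerns sums of squares on a finite abelian group. \citet{FSP} construct such sums with few frequencies from chordal covers of graphs. We obtain lower bounds from brambles, which are the obstructions to chordal covers with small cliques \citep{ST}.

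Let $\mathcal K^s$ be the set of positive-definite relations on $[-1,1]^d$ whose Barron norm of order $s\ge1$ is at most one. The results are as follows.

\noindent{\it\bfseries Asymmetric relations.} Two shallow ReLU networks with $N$ neurons approximate any $r\in\mathcal K^s$ with uniform error $O(\sqrt{d\log N/N})$. This is a standard sampling argument, and serves as the baseline.

\noindent{\it\bfseries Symmetric relations.} Two encoders can be merged into one, on the same neurons, while increasing the $L^p$ error by a factor $O(N^{1/2-1/p})$. Thus one network achieves
\[
\|r(x,y)-\ip{\phi(x)}{\phi(y)}\|_p\le C\sqrt p\,N^{-1/p},\qquad 2\le p<\infty,
\]
with an absolute constant $C$. For $p=2$ this gives $O(\epsilon^{-2})$ neurons, with no assumption on the eigenvalues or eigenfunctions.

\noindent{\it\bfseries Lower bound.} Our main result is that some $r\in\mathcal K^s$ satisfies
\[
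\|r(x,y)-\ip{\phi(x)}{\phi(y)}\|_p\ \ge\ N^{-\frac1p-\frac{s}{d-1}-o(1)},\qquad 2\le p\le\infty,
\]
for every shallow network $\phi$ with $N$ neurons, and more generally for every sum of $N$ vector-valued ridge functions. For ridge functions this exponent is attained. For cosine networks the exact exponent is $\frac1p+\frac sd$.

\section{Approximation rate of asymmetric inner product relations}

Throughout, $\X=[-1,1]^d$ with $d\ge2$, and $s\ge1$ and $2\le p\le\infty$. The norm $\|\cdot\|_p$ of a relation is taken with respect to the uniform probability measure on $\X\times\X$. A relation is called positive definite if it is symmetric and all its Gram matrices are positive semidefinite. Complex inner products are linear in the first argument.

\textbf{Preliminaries: Barron relations.} Put $\Omega(\omega,\omega')=1+|\omega|_1+|\omega'|_1$, and define
\[
\|r\|_{\mathcal B^s}=\inf\Big\{\int\Omega^s\,d|\nu|\ :\ r(x,y)=\int e^{i(\omega\cdot x+\omega'\cdot y)}\,d\nu(\omega,\omega')\ \text{ on }\X\times\X\Big\},
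\]
where $\nu$ ranges over complex measures. The class $\mathcal K^s$ consists of the real positive-definite $r$ with $\|r\|_{\mathcal B^s}\le1$.

\textbf{Preliminaries: shallow networks.} Let $\V_N^\sigma$ and $\mathcal R_N$ consist, respectively, of the maps
\[
\phi(x)=\sum_{j=1}^N a_j\,\sigma(w_j\cdot x+b_j)\qquad\text{and}\qquad \phi(x)=\sum_{j=1}^N f_j(w_j\cdot x).
\]
The coefficients $a_j$ and the profiles $f_j$ are vector-valued, of any finite dimension. The functions $\sigma$ and $f_j$ are Borel and locally bounded, and the parameters are unrestricted. Thus $\V_N^\sigma\subset\mathcal R_N$ for every $\sigma$. For a class $\V$, write
\[
\Sym_p(r,\V)=\inf_{\phi\in\V}\|r-\ip{\phi}{\phi}\|_p,\qquad
\Asym_p(r,\V)=\inf_{\phi,\psi\in\V}\|r-\ip{\phi}{\psi}\|_p,
\]
where $\ip\phi\psi$ is the relation $(x,y)\mapsto\ip{\phi(x)}{\psi(y)}$. We find exact exponents in two cases:
\[
\textit{ridge case: }\ \V_N=\mathcal R_N,\ d_*=d-1;\qquad\quad \textit{cosine case: }\ \V_N=\V_N^{\cos},\ d_*=d.
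\]
In both cases, vector-valued polynomials of degree at most $\ell\ge1$ in each variable lie in the uniform closure of $\V_N$ for some $N\le C_d\ell^{d_*}$. In the ridge case this holds because $\binom{m+d-1}{d-1}$ fixed directions suffice to represent all polynomials of total degree at most $m$ \citep{Pinkus}. In the cosine case, replace each $x_i$ by $\sin(hx_i)/h$ and let $h\to0$.

The next result adapts the sampling method of Maurey and \citet{Barron} to two encoders.

\begin{theorem}[Two encoders]\label{thm:asym}
Let $r\in\mathcal K^s$ and $N\ge2$.
\begin{enumerate}
\item[(a)] For $\sigma=\mathrm{ReLU}$, we have $\Asym_p(r,\V_N^\sigma)\le C\sqrt{\min(p,d\log N)/N}$, with $C$ absolute. The bound $C\sqrt{p/N}$ also holds for every bounded sigmoidal $\sigma$.
\item[(b)] In the ridge and cosine cases, $\Asym_\infty(r,\V_N)\le C_{d,s}N^{-1/2-s/d_*}\sqrt{\log N}$.
\end{enumerate}
\end{theorem}

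\begin{proof}
Let $\Delta$ be the cosine, the triangle wave or the square wave, taken even, with period $2\pi$ and amplitude one. In each case $e^{i\theta}=c_\Delta\E[e^{iu}\Delta(\theta-u)]$ for a constant $c_\Delta$, where $u$ is uniform on $[0,2\pi]$. Given a measure $\nu\ne0$, put $m_0=\int d|\nu|$ and $m_1=\int\Omega\,d|\nu|$. Sampling $(\omega,\omega')$ from $|\nu|/m_0$ gives
\[
r_\nu(x,y):=\operatorname{Re}\int e^{i(\omega\cdot x+\omega'\cdot y)}d\nu
=\E\big[\alpha\,\Delta(\omega\cdot x-u)\,\Delta(\omega'\cdot y-u')\big],
\]
with a real random coefficient $|\alpha|\le Cm_0$. Let $\hat r_k$ be the average of $k$ independent samples. Each of the following holds with probability at least $2/3$:
\begin{align}
\textstyle\sum_{j\le k}\Omega(\omega_j,\omega_j')&\le3km_1/m_0,\label{eq:cost}\\
\|r_\nu-\hat r_k\|_p&\le Cm_0\sqrt{p/k}\qquad(p<\infty).\label{eq:lp}
\end{align}
The first is Markov's inequality. The second follows by integrating Hoeffding's inequality and applying Markov's inequality.

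If $\Delta$ is the cosine or the triangle wave, then \eqref{eq:cost} makes $r_\nu-\hat r_k$ Lipschitz in the maximum norm with constant $Cm_1$. Apply Hoeffding's inequality on a grid of spacing $1/b$, for an integer $b\ge2$. With positive probability, both \eqref{eq:cost} and
\begin{equation}\label{eq:sup}
\|r_\nu-\hat r_k\|_\infty\le Cm_0\sqrt{d\log b/k}+Cm_1/b
\end{equation}
hold. Now choose $\nu$ representing $r$ with $\int\Omega^sd|\nu|\le2$.

(a) On $\X$, a triangle wave $\Delta(\omega\cdot x-u)$ is a ReLU network with at most $3(1+|\omega|_1)$ neurons. A square wave is a bounded almost-everywhere limit of sigmoidal networks of that size. Take $k=\lfloor Nm_0/(9m_1)\rfloor$ and $b=N$, so that each encoder has at most $N$ neurons. If $k\ge1$, then $m_0/\sqrt k\le C/\sqrt N$, and \eqref{eq:lp} and \eqref{eq:sup} give the claim. If $k=0$, then $m_0\le18/N$ and the zero network suffices.

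(b) We may assume $N$ is large. Let $\Lambda=cN^{1/d_*}$, with $c=c(d)$ small, and split $\nu$ into its parts on $\{\Omega\le\Lambda\}$ and $\{\Omega>\Lambda\}$. By Taylor's formula, the first part gives a relation within $2^{1-\ell}$ of a polynomial $r_1$ of degree at most $\ell=\lceil6\Lambda\rceil$. The second part has $m_0\le2\Lambda^{-s}$ and $m_1\le2$. Apply \eqref{eq:sup} to it, with $\Delta=\cos$, $k=\lfloor N/4\rfloor$ and $b=\lceil N^{s+1}\rceil$. This yields a sum $r_2$ of $k$ products of cosines with
\begin{equation}\label{eq:split}
\|r-r_1-r_2\|_\infty\le C_{d,s}N^{-1/2-s/d_*}\sqrt{\log N}.
\end{equation}
For small $c$, the polynomial part costs at most $N/2$ further terms in each encoder.
\end{proof}

\section{Approximation rate of symmetric inner product relations}

The approximations above are generally indefinite. We now restore positivity by changing only the output layer. The proof uses a change of density in the spirit of \citet{Lewis}.

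\begin{theorem}[Tying the encoders]\label{thm:tie}
Let $r$ be continuous and positive definite, and let $W$ be a finite-dimensional space of bounded measurable functions on $\X$. Suppose $\hat r\in W\otimes W$ is the sum of a positive-definite relation and a symmetric relation of rank at most $k$, where $k\ge1$. If $\|r-\hat r\|_p\le\epsilon$ with $\epsilon>0$, then some map $\phi$ with coordinates in $W$ satisfies
\[
\|r-\ip\phi\phi\|_p\le3k^{1/2-1/p}\epsilon.
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the uniform probability measure on $\X$, and identify functions that agree almost everywhere. The elements $u\succeq0$ of $W\otimes W$ are exactly the relations $\ip\phi\phi$ with coordinates in $W$. First let $p<\infty$, and put $\gamma=\sqrt k\,\epsilon$. On the nonempty closed convex set
\[
\mathcal C=\{u\in W\otimes W:\ u\succeq0,\ \hat r+u\succeq0\},
\]
minimize the coercive function $\int(u(x,x)+\gamma)^{p/2}d\mu$. Let $u$ be a minimizer and $S$ the minimum, and set $\varrho(x)=(u(x,x)+\gamma)^{p/2-1}$. This weight is bounded above and away from zero. Regard relations as integral operators on $L^2(\varrho\mu)$. The first-order optimality condition says that $u$ minimizes the trace over $\mathcal C$.

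It follows that $u$ is the negative part $\hat r_-$ of the operator $\hat r$. Indeed, $\hat r_-\in\mathcal C$. If $\Pi$ projects onto its range, then $\Pi u\Pi\succeq\hat r_-$. So $\tr u\le\tr\hat r_-$ forces $\Pi u\Pi=\hat r_-$ and $(1-\Pi)u(1-\Pi)=0$, and hence $u=\hat r_-$. In particular, $u$ has rank at most $k$.

Since $r\succeq0$, we have $\|u\|_{\rm HS}^2=-\ip{u}{\hat r}_{\rm HS}\le\ip{u}{r-\hat r}_{\rm HS}$. By the Cauchy--Schwarz and H\"older inequalities,
\[
\|u\|_{\rm HS}\le\|r-\hat r\|_{\rm HS}\le\epsilon\,\|\varrho\|_{L^{p/(p-2)}(\mu)}=\epsilon S^{1-2/p}.
\]
Therefore $S=\tr u+\gamma\int\varrho\,d\mu\le2\sqrt k\,\epsilon S^{1-2/p}$, that is, $S^{2/p}\le2\sqrt k\,\epsilon$. Positivity of $u$ gives $|u(x,y)|^{p-2}\le\varrho(x)\varrho(y)$, so
\[
\|u\|_p^p\le\|u\|_{\rm HS}^2\le\epsilon^2(2\sqrt k\,\epsilon)^{p-2}.
\]
Thus $\|u\|_p\le2k^{1/2-1/p}\epsilon$, and $\hat r+u$ is the required relation.

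For $p=\infty$, apply this for each finite exponent. The resulting relations are bounded in the finite-dimensional space $W\otimes W$. Any limit point, as the exponent tends to infinity, has error at most $3\sqrt k\,\epsilon$ in every $L^p$ norm.
\end{proof}

\begin{corollary}[One encoder]\label{cor:sym}
Let $r\in\mathcal K^s$ and $N\ge2$.
\begin{enumerate}
\item[(a)] If $p<\infty$ and $\sigma$ is the ReLU or a bounded sigmoidal function, then $\Sym_p(r,\V_N^\sigma)\le C\sqrt p\,N^{-1/p}$, with $C$ absolute.
\item[(b)] In the ridge and cosine cases, $\Sym_p(r,\V_N)\le C_{d,s}N^{-1/p-s/d_*}\sqrt{\log N}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Averaging an approximation with its transpose does not increase its error. For (a), apply Theorem~\ref{thm:asym} with $\lfloor N/2\rfloor$ neurons and symmetrize. Then apply Theorem~\ref{thm:tie} with $k=N$ and with $W$ spanned by the neurons of both encoders.

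For (b), symmetrize $r_1$ and $r_2$ in \eqref{eq:split}. Let $U$ be the tensor product de la Vall\'ee Poussin operator for Chebyshev expansions. It has norm at most $3^d$ on $C(\X)$, fixes polynomials of degree at most $\ell$ in each variable, and maps into those of degree at most $2\ell$ in each variable \citep[see][]{Timan}. Put
\[
\hat r=r_1+r_2+(U\otimes U)(r-r_1-r_2)=(U\otimes U)r+\big[r_2-(U\otimes U)r_2\big].
\]
The first expression shows that the error is at most $1+9^d$ times that in \eqref{eq:split}. In the second, $(U\otimes U)r$ is positive definite and the bracket has rank at most $N$. Apply Theorem~\ref{thm:tie}, with $W$ spanned by these polynomials and the at most $N/2$ sampled cosines. If the constant in $\Lambda$ is small enough, the resulting map lies in the uniform closure of $\V_N$.
\end{proof}

\begin{remark}\label{rem:smooth}
For $p=\infty$ and integer $s$, the approximation $(U\otimes U)r$ alone achieves the rate $N^{-s/d_*}$ for every positive-definite $r$ of class $C^s$, by Jackson's theorem. The lower bound below will show that the Barron condition does not improve this exponent at all.
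\end{remark}

\section{Connection to sparse factorization on finite groups}

The obstruction to tying already appears on a finite abelian group $G$. We construct a positive semidefinite matrix function on $G$ whose entries have Fourier $\ell^1$ norm at most $|G|^{o(1)}$, while each approximate factorization uses $|G|^{1-o(1)}$ characters. In this section, expectations and $L^2$ norms use the uniform probability measure, and dual groups are written additively.

\subsection{Background on brambles and random tables}

A family of connected, pairwise intersecting vertex sets in a graph is an instance of a \emph{bramble} \citep{ST}. Positive semidefinite matrices supported on a non-chordal graph need not split into such matrices supported on cliques \citep{AHMR}. The first lemma gives a robust version of this phenomenon. It produces vectors with a sparse Gram matrix such that nearly the same vector can be recovered from every member of a bramble.

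\begin{lemma}\label{lem:bramble}
Let $\T$ be a family of nonempty, connected, pairwise intersecting vertex sets in a finite graph, and let $\tau>0$. There are real vectors $e_{T,v}$, for $v\in T\in\T$, such that
\begin{enumerate}
\item[(i)] $\ip{e_{T,v}}{e_{T',v'}}=0$ unless $v$ and $v'$ are equal or adjacent;
\item[(ii)] the sums $E_T=\sum_{v\in T}e_{T,v}$ satisfy $\ip{E_T}{E_{T'}}=1+\tau\mathbf 1\{T=T'\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $v(T,T')=v(T',T)\in T\cap T'$, and consider the quadratic forms
\[
Q_1(x)=\sum_{T,T'}(1+\tau\mathbf 1\{T=T'\})\,x_{T,v(T,T')}\,x_{T',v(T,T')},\qquad
Q_2(x)=\sum_T\sum_{\substack{v,v'\in T\\ v\sim v'}}(x_{T,v}-x_{T,v'})^2.
\]
By connectedness, the kernel of $Q_2$ consists of the vectors with $x_{T,v}=x_T$. There $Q_1=(\sum_Tx_T)^2+\tau\sum_Tx_T^2$, which is strictly positive for $x\neq0$. By compactness of the unit sphere, $Q_1+\lambda Q_2$ is strictly positive for large $\lambda$; this is the lemma of Finsler and \citet{Debreu}. Take vectors whose Gram matrix is the matrix of this form. Property (i) is read off from the two forms, and (ii) follows by polarization on the kernel of $Q_2$.
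\end{proof}

We use the Hamming graph $[D]^h$, in which two words are adjacent if they differ in one position. Its connected sets with more than half of the vertices intersect pairwise, and no small set meets all of them.

\begin{lemma}\label{lem:giant}
If $S\subset[D]^h$ has density less than $1/(2h+2)$, then some connected set with more than half of the vertices avoids $S$.
\end{lemma}

\begin{proof}
Join two independent uniform words by changing their positions in order. Each of the $h+1$ words on this walk is uniform, so the walk avoids $S$ with probability greater than $1/2$. Fix a starting word for which this remains true, and take its component in the complement of $S$.
\end{proof}

The last lemma supplies shifts that seldom send a point into a given small set.

\begin{lemma}\label{lem:tables}
Fix integers $n,D\ge2$ and a constant $C_0\ge1$, and put $t=n(n+2)$. Let $K$ be an abelian group with $q\le|K|\le C_0q$, and let $Z$ be a set with $|Z|\le(C_0q)^n$. For large $q$, there are maps $h_1,\dots,h_D:Z\to K$ with the following property. Call $z\in Z$ \emph{exceptional for} $B\subset K$ if, for some $c\in K$, we have $c+h_y(z)\in B$ for at least $t$ indices $y$. Then every $B$ of density at most $q^{-1/n}$ has at most $|K|$ exceptional points.
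\end{lemma}

\begin{proof}
Choose all values independently and uniformly. For fixed $B$, the points are exceptional independently, each with probability at most $\alpha=|K|D^tq^{-n-2}$. The probability that some admissible $B$ has $|K|$ or more exceptional points is at most $(2|Z|\alpha)^{|K|}$. This is less than one for large $q$, because $|Z|\alpha=O(1/q)$.
\end{proof}

\subsection{Sparse positive matrix functions can have only dense factorizations}

\begin{theorem}[No sparse factorization]\label{thm:finite}
Fix an integer $n\ge2$ and constants $C_0\ge1$ and $0<c_0\le1$. There are constants $m,C,q_0$ and $\delta>0$ such that the following holds. Let $G=K_1\times\dots\times K_{n^3}$ be a product of abelian groups with $q\le|K_i|\le C_0q$ and $q\ge q_0$. Then there is a function $M$ from $G$ to the Hermitian positive semidefinite $m\times m$ matrices with two properties.
\begin{enumerate}
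\item[(a)] Every entry satisfies $|M_{ab}|\le C$ and $\sum_\xi|\widehat{M_{ab}}(\xi)|\le Cq^{n^2}$.
\item[(b)] Let $\beta:G\to[0,1]$ satisfy $\E\beta\ge c_0$. Let $F_1,\dots,F_m$ be functions from $G$ to a complex Hilbert space, with Fourier transforms supported in $A\subset\widehat G$. If
\begin{equation}\label{eq:gram}
\E_x\big|\ip{F_a(x)}{F_b(x)}-\beta(x)M_{ab}(x)\big|\le\delta\qquad\text{for all }a,b,
\end{equation}
then $|A|>q^{-5n^2}|G|$.
\end{enumerate}
\end{theorem}

The idea is to attach a pseudorandom frequency shift to each vertex of a Hamming graph. Any factorization must reproduce nearly the same function from every member of the bramble. Few vertices shift a given frequency into a crowded part of $A$, so some member avoids all such vertices. This forces mass onto uncrowded frequencies. We repeat the argument on successive groups of coordinates until mass is forced outside $A$. The recursion resembles the use of extractors in the uncertainty relations of \citet{Indyk} and \citet{FHS}.

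\begin{proof}
Constants, including those in $O(\cdot)$, depend only on $n,C_0,c_0$, and $o(1)$ refers to $q\to\infty$.

\emph{Step 1: construction.} Group the factors of $G$, in order, into $n^2$ \emph{blocks} $Z_1,\dots,Z_{n^2}$ of $n$ factors each. Group the blocks into $n$ \emph{levels} $H_1,\dots,H_n$ of $n$ blocks each. Write $x=(x_1,\dots,x_n)$ with $x_l\in H_l$, and let
\[
G_l=H_{l+1}\times\dots\times H_n=\prod_{u>ln}Z_u .
\]
Put $t=n(n+2)$ and $D=2n^2t(n^4+1)$. Let $V$ be the Hamming graph of $n^2\times n^2$ arrays $v=(v_{ju})$ with entries in $[D]$. Let $\T$ consist of its connected sets with more than half of the vertices, so that $V\in\T$. Set
\[
I=\{(T,v):v\in T\in\T\},\qquad m=|I|^n,\qquad \rho=\frac{\sqrt{c_0}}{4nm},\qquad\delta=\frac{\rho^2}{2m^2}.
\]
For $l=1,\dots,n$ in turn, take vectors $e^l_{T,v}$ from Lemma~\ref{lem:bramble}, with $\tau_l\le1$ so small that
\begin{equation}\label{eq:tau}
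2^n\tau_l\prod_{l'<l}\ \max_{(T,v)\in I}|e^{l'}_{T,v}|^2\le\rho^2/2 .
\end{equation}
None of these choices depends on $q$.

For each factor $i$ and block $u$, take maps $h^{i,u}_1,\dots,h^{i,u}_D:Z_u\to\widehat K_i$ from Lemma~\ref{lem:tables}. Define $Q^l_v:G_l\to\widehat H_l$ through its $n^2$ components,
\[
Q_v^l(z)_j=\sum_{u>ln}h^{i,u}_{v_{ju}}(z_u),\qquad i=(l-1)n^2+j.
\]
Let $\pi_v^l(x)$ be the value at $x_l$ of the character $Q_v^l(x_{l+1},\dots,x_n)$. For $a=((T_1,v_1),\dots,(T_n,v_n))\in I^n$, define
\[
\Phi_a(x)=\bigotimes_{l=1}^n\pi^l_{v_l}(x)\,e^l_{T_l,v_l},\qquad M_{ab}(x)=\ip{\Phi_a(x)}{\Phi_b(x)}.
\]
The matrix $M(x)$ is positive semidefinite and has bounded entries. If $v$ and $v'$ are equal or adjacent, then $\pi_v^l\overline{\pi_{v'}^l}$ depends on at most one factor and one block. By Lemma~\ref{lem:bramble}(i), each entry of $M$ therefore depends on at most $n(n+1)\le2n^2$ factors. It has $O(q^{2n^2})$ nonzero Fourier coefficients, and (a) follows from Parseval's identity and the Cauchy--Schwarz inequality.

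\emph{Step 2: linear relations.} Suppose \eqref{eq:gram} holds. Then $\|F_a\|_2=O(1)$. Moreover, for any functions $c_a$ with $|c_a|\le1$,
\begin{equation}\label{eq:compare}
\Big|\,\big\|\textstyle\sum_ac_aF_a\big\|_2^2-\E\,\beta\big|\sum_ac_a\Phi_a\big|^2\Big|\le m^2\delta=\rho^2/2 .
\end{equation}
Put $F^n_a=F_a$. For $l=n,\dots,1$, for $a\in I^{l-1}$ and for $T\in\T$, define
\[
F_a^{l-1}=\sum_{v\in V}\overline{\pi_v^l}\,F^l_{a,(V,v)},\qquad
R_{a,T}=F_a^{l-1}-\sum_{v\in T}\overline{\pi_v^l}\,F^l_{a,(T,v)} .
\]
Both are combinations of the original functions with coefficients of modulus at most one, and these coefficients depend only on $x_l,\dots,x_n$.

Apply the same operations to $\Phi$, and write $E^l_T=\sum_{v\in T}e^l_{T,v}$. The analogue of $F^0$ is $\bigotimes_lE^l_V$, which has norm at least one. The analogue of $R_{a,T}$ is a tensor product whose first $l-1$ factors are unchanged. Its $l$-th factor is $E_V^l-E_T^l$, of squared norm at most $2\tau_l$. Its later factors are $E_V^{l'}$, of squared norm at most $2$. By \eqref{eq:tau} and \eqref{eq:compare},
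\begin{equation}\label{eq:relations}
\|F^0\|_2^2\ge c_0/2,\qquad\|R_{a,T}\|_2\le\rho .
\end{equation}

\emph{Step 3: light prefixes.} Suppose, for a contradiction, that $|A|\le q^{-5n^2}|G|$. For a prefix $\xi\in\widehat K_1\times\dots\times\widehat K_i$, let $A(\xi)$ be the set of its continuations in $A$. Call $\xi$ \emph{light} if
\[
|A(\xi)|\le q^{-5n^2+i/n}\,|K_{i+1}\times\dots\times K_{n^3}| .
\]
The empty prefix is light. For every light $\xi$, the set $A(\xi)$ has density at most $q^{-4n^2}$. In particular, no element of $A$ is light. For a light prefix $\xi$ of length $i-1$, let $B(\xi)\subset\widehat K_i$ be the set of next symbols that produce a prefix that is not light. By Markov's inequality, $B(\xi)$ has density at most $q^{-1/n}$.

Let $\Pi_l$ be the orthogonal projection onto the frequencies whose prefix of length $ln^2$ is light, and put $\mu_l=\max_{a\in I^l}\|\Pi_lF_a^l\|_2$. Then $\mu_0\ge\sqrt{c_0/2}$ and $\mu_n=0$. We will prove that
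\begin{equation}\label{eq:recursion}
\mu_{l-1}\le|I|(\mu_l+\rho)+o(1),\qquad l=1,\dots,n.
\end{equation}
This gives $\mu_0\le nm\rho+o(1)=\sqrt{c_0}/4+o(1)$, the desired contradiction.

\emph{Step 4: most shifts keep a prefix light.} Fix $l$ and a light prefix $\xi$ of length $(l-1)n^2$. Call $z\in G_l$ \emph{bad for} $\xi$ if there are a factor $i$ in level $l$ and a light prefix $\xi^+$ of length $i-1$, extending or equal to $\xi$, with this property: for every $u>ln$, the point $z_u$ is exceptional for $B(\xi^+)$ under the maps $h^{i,u}$. There are $O(q^{n^2})$ choices of $\xi^+$. By Lemma~\ref{lem:tables}, each accounts for at most $(C_0q)^{n^2}$ points. So $O(q^{2n^2})$ points are bad for $\xi$. For $l=n$ the single point of $G_n$ is bad, and this count still holds.

Let $z$ not be bad, and let $\zeta\in\widehat H_l$. Choose $v\in V$ uniformly and reveal its rows in order. Row $j$ determines the $j$-th component of $\zeta+Q_v^l(z)$. Suppose the prefix $\xi^+$ produced by the earlier rows is light. Then some $z_u$ with $u>ln$ is not exceptional for $B(\xi^+)$. Given also the entries of row $j$ other than $v_{ju}$, the next symbol has the form $c+h^{i,u}_{v_{ju}}(z_u)$ with $c$ fixed. It lies in $B(\xi^+)$ with probability less than $t/D$.

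Hence $(\xi,\zeta+Q_v^l(z))$ fails to be light with probability less than $n^2t/D=1/(2n^4+2)$. By Lemma~\ref{lem:giant}, there is $T\in\T$, depending on $\xi,\zeta,z$, such that
\begin{equation}\label{eq:light}
(\xi,\zeta+Q_v^l(z))\ \text{ is light for every }v\in T.
\end{equation}

\emph{Step 5: the recursion.} Fix $a\in I^{l-1}$, and abbreviate $Y=F_a^{l-1}$, $X_{T,v}=F^l_{a,(T,v)}$ and $R_T=R_{a,T}$. For a function $f$ on $G$, let $f[\xi,\zeta](z)$ be its partial Fourier coefficient, at $\xi$ in the variables $x_1,\dots,x_{l-1}$ and at $\zeta$ in $x_l$. For every $T$,
\[
Y[\xi,\zeta](z)=\sum_{v\in T}X_{T,v}[\xi,\zeta+Q_v^l(z)](z)+R_T[\xi,\zeta](z).
\]
If $\xi$ is light and $z$ is not bad, use the set $T$ from \eqref{eq:light} to obtain
\[
|Y[\xi,\zeta](z)|\le\sum_{(T,v)\in I}\big|(\Pi_lX_{T,v})[\xi,\zeta+Q_v^l(z)](z)\big|+\sum_{T\in\T}|R_T[\xi,\zeta](z)| .
\]
Take the norm $(\sum_{\xi,\zeta}\E_z|\cdot|^2)^{1/2}$, which is unchanged by the shifts of $\zeta$. By Parseval's identity and \eqref{eq:relations}, the points that are not bad contribute at most $|I|(\mu_l+\rho)$ to $\|\Pi_{l-1}Y\|_2$.

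For the bad points, let $f[\xi]$ denote the partial Fourier coefficient in $x_1,\dots,x_{l-1}$ alone. It is a function on $H_l\times G_l$. The coefficients in Step 2 do not depend on $x_1,\dots,x_{l-1}$, so pointwise
\[
|Y[\xi]|^2\le m\sum_{b\in I^n}|F_b[\xi]|^2\le m\,|A(\xi)|\sum_{b\in I^n}\|F_b[\xi]\|_2^2 .
\]
For light $\xi$ we have $|A(\xi)|\le q^{-4n^2}|H_l||G_l|=O(q^{-3n^2})|G_l|$. A uniform $z$ is bad with probability $O(q^{2n^2})/|G_l|$. Therefore
\[
\sum_{\xi\text{ light}}\E_{x_l,z}\,\mathbf 1\{z\text{ is bad for }\xi\}\,|Y[\xi]|^2\le O(q^{-n^2})\sum_b\|F_b\|_2^2=o(1).
\]
This proves \eqref{eq:recursion}.
\end{proof}

\section{Application: Lower bound for symmetric relations}

We now place the matrix function of Theorem~\ref{thm:finite} along the diagonal of $\X\times\X$. To apply the theorem, we must extract functions with few frequencies from a shallow network. On $\R^d$, a ridge function has its Fourier transform on a line, a fact used for depth separation by \citet{ES}. On a bounded domain, large cancelling coefficients prevent a direct use of this fact. We count dimensions instead, using the relation between ridge functions and polynomials on a ball that underlies the work of \citet{LS} and \citet{Petrushev}.

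\textbf{Preliminaries: localization.} Let $L$ be a large integer and $e_\xi(x)=e^{2\pi i\xi\cdot x}$. We treat both cases together, with the following notation.
\begin{center}
\begin{tabular}{llll}
ridge case: & $x'=(x_1,\dots,x_{d-1})$, & $\Xi=\Z^{d-1}\times\{L\}$, & $\gamma(x)=e^{2\pi iLx_d}$;\\
cosine case: & $x'=x$, & $\Xi=\Z^d$, & $\gamma(x)=1$.
\end{tabular}
\end{center}
Thus $x'\in\R^{d_*}$, and $\xi'$ is defined in the same way. Let $\mathbb B$ be the open ball of radius $1/8$ about the origin in $\R^d$. Fix a nonzero $\kappa\ge0$ in $C_c^\infty(\mathbb B)$ such that $g=\kappa*\kappa\le1$. Given a network $\phi$, write $Jf=\int_\X\phi(x)f(x)\,dx$. We write $O(L^{-\infty})$ for a quantity that is $O(L^{-b})$ for every $b$, uniformly in $\phi$.

\begin{lemma}\label{lem:spectrum}
Fix $0<\eta<1$ and $C_1>0$. Let $\phi\in\V_N$ satisfy $|Jf|\le C_1\|f\|_{L^2}$ for all $f$. For $L$ large in terms of $d,\eta,C_1$, the set
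\[
A=\{\xi\in\Xi:\ |\xi|\le L^{1+\eta},\ |J(g\overline{e_\xi})|>L^{-3d}\}
\]
has at most $C_dNL^{(d+3)\eta}$ elements.
\end{lemma}

\begin{proof}
Let $A_0$ be a maximal $L^\eta$-separated subset of $A$, so that $|A|\le C_dL^{d\eta}|A_0|$. In the ridge case, let $\mathcal D=[1,2]\cap(1+L^{\eta-1}\Z)$, which has at least $L^{1-\eta}$ elements. In the cosine case, let $\mathcal D=\{1\}$. The points $\lambda\xi$, for $(\xi,\lambda)\in A_0\times\mathcal D$, are $L^\eta$-separated. For different values of $\lambda$, this is seen in the last coordinate.

Put $\kappa_{\xi,\lambda}(y)=\lambda^d\kappa(\lambda y)\overline{e_\xi(\lambda y)}$, and let $u_\xi$ be the unit vector in the direction of $J(g\overline{e_\xi})$. Define linear functionals on $L^2(\mathbb B)$ by
\[
\Gamma_{\xi,\lambda}(f)=\Big\langle\iint\phi(\lambda y+z)\,f(y)\,\kappa_{\xi,1}(z)\,dy\,dz,\ u_\xi\Big\rangle .
\]
Their norms are $O(1)$, by Young's inequality and the hypothesis on $J$. A change of variables gives
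\[
\Gamma_{\xi,\lambda}(\kappa_{\tilde\xi,\tilde\lambda})=\big\langle J(\kappa_{\tilde\xi,\tilde\lambda/\lambda}*\kappa_{\xi,1}),\,u_\xi\big\rangle .
\]
For equal indices the convolution is $g\overline{e_\xi}$, so this number exceeds $L^{-3d}$. For distinct indices, the two bump functions oscillate at frequencies at least $L^\eta/2$ apart. Integration by parts then shows that their convolution, and hence this number, is $O(L^{-\infty})$.

Let $\ell=\lceil L^{1+2\eta}\rceil$. Jackson's theorem states that a $C^b$ function $f$ on a cube is within $C_{b,d}\ell^{-b}\|f\|_{C^b}$ of a polynomial of total degree at most $\ell$ \citep{Timan}. Since $\|\kappa_{\xi,\lambda}\|_{C^b}=O(L^{(1+\eta)b})$ for every $b$, each $\kappa_{\xi,\lambda}$ is within $O(L^{-\infty})$ on $\mathbb B$ of such a polynomial $P_{\xi,\lambda}$. The matrix $\Gamma_{\xi,\lambda}(P_{\tilde\xi,\tilde\lambda})$ has size polynomial in $L$, so it is strictly diagonally dominant for large $L$. Thus the functionals $\Gamma_{\xi,\lambda}$ are linearly independent on the polynomials of degree at most $\ell$.

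In the ridge case, suppose that such a polynomial $P$ satisfies the $N(\ell+1)$ conditions
\[
\int_{\mathbb B}P(y)\,(w_j\cdot y)^b\,dy=0,\qquad 1\le j\le N,\quad0\le b\le\ell .
\]
For $y$ uniform on $\mathbb B$, the conditional expectation of $P(y)$ given $w_j\cdot y$ is a polynomial in $w_j\cdot y$ of degree at most $\ell$. To see this, rotate $w_j$ onto the first axis. Given $y_1$, a monomial of degree $b$ in the other coordinates has mean zero if $b$ is odd, and mean proportional to $(1/64-y_1^2)^{b/2}$ if $b$ is even. The conditions therefore force the conditional expectation to vanish. So $P$ integrates to zero against every ridge function in the directions $w_j$, and all $\Gamma_{\xi,\lambda}(P)$ vanish.

The independent functionals thus vanish on a common subspace of codimension at most $N(\ell+1)$. Hence $|A_0||\mathcal D|\le N(\ell+1)$, and $|A_0|\le3NL^{3\eta}$. In the cosine case the $2N$ conditions $\int_{\mathbb B}P(y)e^{\pm iw_j\cdot y}dy=0$ have the same effect, so $|A_0|\le2N$.
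\end{proof}

With this lemma we can prove the main result.

\begin{theorem}[Lower bound for symmetric inner product relations]\label{thm:main}
Let $d\ge2$ and $s\ge1$. In each of the ridge and cosine cases there is a relation $r\in\mathcal K^s$ such that, for every $2\le p\le\infty$,
\[
\Sym_p(r,\V_N)=N^{-\frac1p-\frac s{d_*}+o(1)}\qquad\text{as }N\to\infty .
\]
In particular, the relation from the ridge case satisfies $\Sym_p(r,\V_N^\sigma)\ge N^{-\frac1p-\frac s{d-1}-o(1)}$ for every activation $\sigma$.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:sym}. For the lower bound, fix $n\ge17$ and put $\eta=1/n$. Constants may depend on $n,d,s$, but not on $L$ or on the network.

\emph{Step 1: a relation at one scale.} For large $j$, let $L=L_{n,j}$ be a product of $n^3$ distinct primes in $[2^j,2^{j+1}]$. By the Chinese remainder theorem, $G=(\Z/L\Z)^{d_*}$ has the form required in Theorem~\ref{thm:finite}, with $q=2^{jd_*}$ and $C_0=2^{d_*}$. Note that $q^{n^2}\le L^{d/n}$. Let $g_*(x')=\int g(x)\,dx_d$ in the ridge case, and $g_*=g$ in the cosine case. Take $M$ and $\delta$ from that theorem, with $c_0=\frac12\int g_*^2$.

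Choose complex functions $\theta_1,\dots,\theta_m\in C_c^\infty((0,1)^{d_*})$ with
\begin{equation}\label{eq:theta}
\int\theta_a\overline{\theta_b}=\mathbf 1\{a=b\},\qquad\int\theta_a\theta_b=0 .
\end{equation}
For example, use $2m$ real orthonormal functions, divided by $\sqrt2$, as real and imaginary parts. Fix a real $\chi\in C_c^\infty((-1,1)^d)$ equal to one on $[-\frac12,\frac12]^d$. For $z\in\Z^{d_*}$, put $\theta_{z,a}(x)=\gamma(x)\theta_a(Lx'-z)$, and define
\[
r_L(x,y)=2\chi(x)\chi(y)\operatorname{Re}\sum_{z\in\Z^{d_*}}\sum_{a,b}M_{ab}(z)\,\theta_{z,a}(x)\,\overline{\theta_{z,b}(y)} .
\]
This relation is smooth, positive definite, supported in the interior of $\X\times\X$, and bounded by a constant.

To estimate its Barron norm, expand $M_{ab}$ in the characters $z\mapsto e^{2\pi i\alpha\cdot z}$, with $\alpha\in L^{-1}\Z^{d_*}$. Write $\hat\theta(\omega)=\int\theta(u)e^{-2\pi i\omega\cdot u}du$. Poisson summation gives
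\begin{multline*}
\sum_ze^{2\pi i\alpha\cdot z}\,\theta_a(Lx'-z)\overline{\theta_b(Ly'-z)}\\
=\sum_{h\in\Z^{d_*}}\int\hat\theta_a(\omega)\,\overline{\hat\theta_b(\omega-\alpha+h)}\;e^{2\pi iL(\omega\cdot x'-(\omega-\alpha+h)\cdot y')}\,d\omega .
\end{multline*}
The functions $\hat\theta_a$ decay rapidly. So the right side is represented by a measure with $\int\Omega^sd|\nu|=O(L^s)$, uniformly in $\alpha$. The factors $\gamma$ translate this measure by $O(L)$, and the factors $\chi$ convolve it with a fixed Schwartz function. Both operations preserve the bound. By Theorem~\ref{thm:finite}(a), $r_L$ is represented on all of $\R^{2d}$ by a measure $\nu_L$ with
\begin{equation}\label{eq:barron}
B_L:=\int\Omega^s\,d|\nu_L|\le CL^{s+d/n}.
\end{equation}

\emph{Step 2: a network gives a factorization.} We claim that, for a constant $c\in(0,1)$ and all large $j$,
\begin{equation}\label{eq:scale}
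\Sym_p(r_L,\V_N)\ge cL^{-d_*/p}\qquad\text{whenever }N\le L^{d_*-8d/n}.
\end{equation}
Suppose that $\phi\in\V_N$ has error less than $cL^{-d_*/p}$. Then $\|\ip\phi\phi\|_2=O(1)$, and so
\[
|Jf|^2=\iint\ip{\phi(x)}{\phi(y)}f(x)\overline{f(y)}\,dx\,dy\le C\|f\|_{L^2}^2 .
\]
Thus Lemma~\ref{lem:spectrum} applies. Represent each $z\in G$ by the integer point with $z/L\in[-\frac12,\frac12)^{d_*}$, and define
\[
F_a(z)=L^{d_*}J(g\,\overline{\theta_{z,a}}).
\]
Then
\[
\ip{F_a(z)}{F_b(z)}=L^{2d_*}\iint\ip{\phi(x)}{\phi(y)}\,g(x)g(y)\,\overline{\theta_{z,a}(x)}\,\theta_{z,b}(y)\,dx\,dy .
\]
Replace $\ip\phi\phi$ by $r_L$ in this integral. As $z$ varies, the integrands have disjoint supports, contained in a set $\Sigma\subset\X\times\X$ of measure $O(L^{-d_*})$. By H\"older's inequality, the mean absolute change over $z$ is at most
\[
CL^{d_*}\iint_\Sigma|r_L-\ip\phi\phi|\le CL^{d_*/p}\,\|r_L-\ip\phi\phi\|_p\le Cc .
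\]
The cutoffs $\chi$ equal one on the support of $g$. Next, replace the arguments $x'$ and $y'$ of $g$ by $z/L$, which changes the integral by $O(1/L)$. By \eqref{eq:theta}, what remains is $\beta(z)M_{ab}(z)$, with $\beta(z)=g_*(z/L)^2$. Hence
\begin{equation}\label{eq:approxgram}
\E_z\big|\ip{F_a(z)}{F_b(z)}-\beta(z)M_{ab}(z)\big|\le Cc+O(1/L).
\end{equation}
Choose $c$ so that $Cc\le\delta/2$. We have $0\le\beta\le1$, and $\E\beta\to2c_0$ as a Riemann sum.

\emph{Step 3: the factorization is sparse.} The function $g\phi$ is supported in the ball of radius $1/4$. Periodizing it and applying Parseval's identity on $\R^d/\Z^d$ gives
\[
F_a(z)=\sum_{\xi\in\Xi}J(g\overline{e_\xi})\;\overline{\hat\theta_a(\xi'/L)}\;e^{2\pi i\xi'\cdot z/L}.
\]
The vectors $J(g\overline{e_\xi})$ are bounded, so the terms with $|\xi|>L^{1+\eta}$ sum to $O(L^{-\infty})$. The other terms outside the set $A$ of Lemma~\ref{lem:spectrum} sum to $O(L^{2d}\cdot L^{-3d})$. Discard both kinds. Since $\|F_a\|_2=O(1)$ by \eqref{eq:approxgram}, this changes the left side of \eqref{eq:approxgram} by $o(1)$.

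The remaining functions satisfy \eqref{eq:gram} and together use at most $|A|$ characters of $G$. By Theorem~\ref{thm:finite}(b) and Lemma~\ref{lem:spectrum},
\[
L^{d_*-5d/n}\le|A|\le CNL^{(d+3)/n}.
\]
Since $6d+3<8d$, this is impossible when $N\le L^{d_*-8d/n}$ and $L$ is large. This proves \eqref{eq:scale}.

\emph{Step 4: one relation for all scales.} Consider all pairs $(n,j)$ with $n\ge17$ and $j$ large enough for the preceding steps. Choose disjoint cubes in $\X$, with centers $x_{n,j}$ and half-sides $\rho_{n,j}=(nj)^{-2}$. This is possible because $\sum\rho_{n,j}<1$. Define
\[
r(x,y)=\sum_{n,j}\frac{\rho_{n,j}^{s+1}}{B_{L_{n,j}}}\;r_{L_{n,j}}\Big(\frac{x-x_{n,j}}{\rho_{n,j}},\frac{y-x_{n,j}}{\rho_{n,j}}\Big).
\]
Each summand is positive definite and has Barron norm at most $\rho_{n,j}$, so $r\in\mathcal K^s$. When $x$ and $y$ lie in the same cube, only that cube's summand is present.

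Fix $n$, and note that $d_*-8d/n>0$. Given a large $N$, take the least $j$ for which $L=L_{n,j}$ satisfies $N\le L^{d_*-8d/n}$. Consecutive values of $L$ have ratio at most $4^{n^3}$, so $L\le CN^{1/(d_*-8d/n)}$ and $j=O(\log N)$. Restrict to the corresponding cube. The class $\V_N$ is invariant under translations and dilations of the input, and under scaling of the output. So \eqref{eq:barron} and \eqref{eq:scale} give
\[
\Sym_p(r,\V_N)\ge c\,\rho_{n,j}^{s+1+2d/p}B_L^{-1}L^{-d_*/p}\ge c'(\log N)^{-C}N^{-\alpha_n},\qquad
\alpha_n=\frac{s+d_*/p+d/n}{d_*-8d/n}.
\]
The relation $r$ does not depend on the choice of $n$, and $\alpha_n\to\frac1p+\frac s{d_*}$ as $n\to\infty$.
\end{proof}

Taking $s=1$ and $p=\infty$ in Theorems~\ref{thm:asym} and~\ref{thm:main} gives the separation in terms of neurons.

\begin{corollary}
For every $d\ge2$ there is a relation $r\in\mathcal K^1$ with the following property as $\epsilon\to0$. Two shallow ReLU networks with $O(d\epsilon^{-2}\log(d/\epsilon))$ neurons approximate $r$ uniformly within $\epsilon$. Every shallow network $\phi$ with $\|r-\ip\phi\phi\|_\infty\le\epsilon$ has at least $\epsilon^{-(d-1)+o(1)}$ neurons, whatever its activation, weights and output dimension.
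\end{corollary}

\begin{remark}
Letting $d\to\infty$ shows that the exponent $1/p$ in Corollary~\ref{cor:sym}(a) is the largest that holds in all dimensions, for any fixed $s$. Comparing Theorem~\ref{thm:asym}(b) with Theorem~\ref{thm:main} in the cosine case shows that the exponent $\frac12-\frac1p$ in Theorem~\ref{thm:tie} is also optimal, in each dimension.
\end{remark}

\section{Discussion}

These results show how far the symmetric bounds of \citet{AL} can be improved under a Barron condition on the relation. In mean square, the spectral assumptions can be dropped, and sharing the encoder costs only a constant factor. For stronger norms, the term $\frac12$ in the exponent becomes $\frac1p$. In the uniform norm only the rate given by classical smoothness remains (Remark~\ref{rem:smooth}), so an exponent of $1/\epsilon$ that grows linearly with the dimension cannot be avoided. Since two encoders avoid it on the same relations, the loss is caused by the requirement that the approximation be positive definite.

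Some questions remain open. For ReLU networks in a fixed dimension, we place the exponent between $\frac1p$ and $\frac1p+\frac s{d-1}$ without determining it. Our lower bound is asymptotic in $N$, and its constants are large because the bramble has many members; a smaller construction would show at what accuracy the separation begins. Finally, Lemma~\ref{lem:spectrum} is specific to one hidden layer. We do not know whether a deeper shared encoder achieves a dimension-free uniform rate on all of $\mathcal K^s$.

\end{document}
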